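\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\herr}{\widehat{\mathsf{err}}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A Short Analysis of Greedy Scheduling\\ in an Unsupervised Online Streaming Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
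The streaming model of Vaze and Rathod is revisited, in which at most $\eta$ samples arrive in each of $T$ slots and compete for $M$ classifiers of unknown quality. A sample earns its weighted accuracy minus its delay. Their main theorem states that learning for $\Theta(\log T)$ slots and then assigning greedily has competitive ratio at least $\frac12-\cO\big(\frac{\log T}{T}\big)$. We give a short proof, for the same algorithm, that uses neither a submodular allocation theorem nor a gap assumption. Let $Q$ be the sum of the accuracies of the individual classifiers. The original argument requires $Q=\Omega(\log T)$, although the theorem is printed without this condition. Ours requires only that $Q\ge\eta\log 2$ or $\eta\le 2$. Some condition is unavoidable: the unrestricted statement is false already for $M=4$ and $\eta=3$, and the constant $\log 2$ cannot be lowered.
\end{abstract}

\section{Introduction}
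In the model of Dawid and Skene \cite{ds}, true labels have to be recovered from the answers of noisy classifiers whose error rates are themselves unknown. When the samples form a stream and each classifier handles one sample per slot, this becomes a scheduling problem, since a sample can collect more labels by waiting longer.

Vaze and Rathod \cite{vr} measure this tradeoff by a per-sample utility, weighted accuracy minus delay. Their algorithm first estimates the classifiers, and afterwards gives each classifier to the sample that gains most from it. Their main result \cite[Theorem 12]{vr} is a competitive ratio of $\frac12-\cO(\log T/T)$ against the offline optimum.

In this paper, we derive that bound from one observation. A sample pays no delay in its arrival slot, and at most $\eta$ samples arrive together. Every greedy step therefore earns a definite fraction of the newly arrived weight that is still unearned. This compares the algorithm directly with the total weight of the input, so nothing needs to be known about the optimal schedule.

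The statement needs one correction. As printed, it places no condition on the classifiers, and in that form it is false. The proof in \cite{vr} does impose a condition, through its learning step (Remark \ref{rem:hyp}). We prove the theorem under a much weaker one.

\subsection{Related Work}
Basu et al.\ \cite{basu} study streaming classification in terms of the arrival rates that can be sustained at a given accuracy. For the competitive ratio, the only earlier analysis that we know of is \cite{vr}, which has three parts. First, the utility is asserted to be submodular, in order to apply an extension \cite{rvr} of the classical factor $\frac12$ for the greedy algorithm \cite{fnw}. Second, the runs with true and with estimated parameters are argued to coincide when the estimation error is small compared with $2^{-M}\Delta$, where $\Delta$ is the least gap between competing increments. Third, this precision is obtained from a finite-sample theorem of Zhang et al.\ \cite{zczj}, to whom the learning procedure is due. We use none of these three results. The submodularity assertion in fact fails (Remark \ref{rem:submod}).

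Our tools are classical. Shrinking a deficit by a fixed factor at each greedy step is the argument of Nemhauser, Wolsey and Fisher \cite{nwf}. The closest guarantee in form is the ratio $1-(1-1/d)^k$ of Naor and Wajc \cite{nw} for online matching with degree bounds, where $d$ and $k$ play the roles of our $\eta$ and $M$. For learning, we combine the monotonicity of the EM algorithm \cite{dlr} with Wald's idea that an estimate with nearly maximal likelihood is consistent \cite{wald}.

\subsection{Our contributions}
\begin{itemize}
\item We bound the utility of the greedy algorithm by a single inequality that covers both exact and estimated parameters (Lemma \ref{lem:greedy}).
\item We deduce the ratio $\frac12-\cO(\log T/T)$ for the algorithm of \cite{vr} whenever $Q\ge\eta\log 2$ or $\eta\le2$ (Theorem \ref{thm:main}). The complete proof is in Appendices \ref{app:greedy}--\ref{app:main}, and quotes only three textbook facts.
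\item We show that neither threshold can be improved, and that without a condition the algorithm has no constant competitive ratio (Section \ref{sec:counter}).
\end{itemize}

\section{System Model}
The model is that of \cite{vr}. In slot $t\le T$ a set $A(t)$ of samples arrives, with $1\le|A(t)|\le\eta$ for a fixed integer $\eta$. Sample $s$ has an arrival slot $a_s$, a weight $0<w_s\le w_{\max}$ and a true label $Y_s\in\{\pm1\}$. Classifier $m\in[M]$ answers $L_m(s)\in\{\pm1\}$. Given the true labels, all answers are independent, and $L_m(s)=Y_s$ with an unknown probability $p_m\in(\frac12,1-\rho)$, where $\rho>0$. We take $M\ge3$, without which the learning procedure is undefined.

A classifier serves at most one sample per slot and never serves the same sample twice. A sample may receive several labels in one slot, which \cite{vr} implements by making $M$ copies of it.

Logarithms are natural. For a fixed constant $c>0$, put
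\[
\theta_m=2p_m-1,\qquad
\err_m=c\Big(p_m-\frac12\Big)\log\frac{p_m}{1-p_m}=c\,\theta_m\artanh\theta_m,\qquad
q_m=1-e^{-\err_m}.
\]
The accuracy of a set $V\subseteq[M]$ of classifiers is defined as
\[
\acc(V)=1-\exp\Big(-\sum_{m\in V}\err_m\Big)=1-\prod_{m\in V}(1-q_m).
\]
Thus $q_m=\acc(\{m\})$. We write $Q=\sum_m q_m$.

\begin{definition}
Let $V_s$ be the set of classifiers that have labelled $s$. Let $d_s$ be the slot of its last label minus $a_s$, with $d_s=0$ if $V_s=\emptyset$. The utility of $s$ is $f_s=w_s\acc(V_s)-d_s$, and the total utility is $\cU=\sum_s f_s$.
\end{definition}

\begin{remark}
A variant $u_s$, which disregards a label that would lower $f_s$, is also used in \cite{vr}. It leads to the same greedy decisions and satisfies $f_s\le u_s\le w_s\acc(V_s)$. Our lower bounds are on $f_s$ and our upper bounds are on $w_s\acc(V_s)$, so all results hold for either utility.
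\end{remark}

The offline optimum $\opt$ knows the arrivals and the $p_m$ in advance. Clearly,
\begin{equation}\label{eq:opt}
\cU(\opt)\le\acc([M])\sum_s w_s .
\end{equation}
The competitive ratio of an algorithm is the infimum of $\bbE\,\cU/\cU(\opt)$ over inputs. For algorithms that learn, we keep two conventions from the proof in \cite{vr}. Inputs satisfy $\cU(\opt)=\Omega(T)$, which is automatic if the weights are bounded below. Constants may depend on the classifiers, including their number.

Our guarantees are expressed through the quantity
\[
r^*=\frac{1-\prod_m(1-q_m/\eta)}{1-\prod_m(1-q_m)}\in(0,1].
\]

\begin{proposition}\label{prop:half}
If $Q\ge\eta\log2$ or $\eta\le2$, then $r^*>\frac12$.
\end{proposition}
\begin{proof}
Let $g(x)=1-\prod_m(1-xq_m)$, so that $r^*=g(1/\eta)/g(1)$. Since $g(1)<1$, we have $r^*>g(1/\eta)\ge1-e^{-Q/\eta}$, which settles the first case. For the second, $g$ is increasing and strictly concave on $[0,1]$ with $g(0)=0$. Hence $g(1/\eta)\ge g(1/2)>g(1)/2$.
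\end{proof}

\begin{remark}\label{rem:hyp}
The proof in \cite{vr} passes through its Lemma 13 and Corollary 15, with failure probability $T^{-2}$. These assume $M\bar D=\Omega(\log T)$, where the mean divergence $\bar D$ equals $\frac{2}{cM}\sum_m\err_m$. Since $\err_m$ is bounded in terms of $c$ and $\rho$, each $q_m$ is at least a constant multiple of $\err_m$. That assumption therefore gives $Q=\Omega(\log T)$, which implies $Q\ge\eta\log2$ for all large $T$.
\end{remark}

\section{Algorithms}
\subsection{Genie Setting}
The greedy algorithm takes a vector $\hat\theta\in(-1,1)^M$ as input, and the genie setting is the case $\hat\theta=\theta$. A hat marks any quantity computed with $\hat\theta$ in place of $\theta$. At any point of the run, define the \emph{residual weight} of $s$ as
\[
y_s=w_s\prod_{m\in V_s}(1-\hat q_m).
\]
Giving classifier $m\notin V_s$ to $s$ in slot $t$ changes the estimated utility $\hat\cU$ by the increment
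\begin{equation}\label{eq:inc}
\sigma(s,m,t)=\hat q_m y_s-(t-a_s-d_s).
\end{equation}
In this notation, Algorithm 1 of \cite{vr} reads as follows.

\begin{algorithm}[H]
\caption{Greedy assignment with input $\hat\theta$}\label{alg:greedy}
\begin{algorithmic}[1]
\For{each slot $t$}
\State Admit the samples of $A(t)$.
\For{each classifier $m$, in decreasing order of $\hat\theta_m$}
\State Among the samples present with $m\notin V_s$, pick any $s$ that maximizes $\sigma(s,m,t)$.
\State If $\sigma(s,m,t)>0$, let $m$ label $s$. Otherwise leave the inner loop.
\EndFor
\State Samples with no positive increment remaining exit.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Run Algorithm \ref{alg:greedy} from an empty system over an interval of slots whose arrivals have total weight $W$. Suppose that $\hat q_m>0$ for all $m$, and let $\xi=\sum_m|\herr_m-\err_m|$. Then the true utility satisfies
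\[
\cU\ge\Big(1-e^{\xi}\prod_m\big(1-\hat q_m/\eta\big)\Big)W .
\]
\end{lemma}

Setting $\hat\theta=\theta$ and comparing with \eqref{eq:opt} gives the genie guarantee.

\begin{theorem}\label{thm:genie}
With $\hat\theta=\theta$, Algorithm \ref{alg:greedy} satisfies $\cU\ge r^*\,\cU(\opt)$ on every input.
\end{theorem}

The bound of Lemma \ref{lem:greedy} is continuous in $\hat\theta$, even though the decisions of the algorithm are not. The strict inequality in Proposition \ref{prop:half} thus leaves room for a small constant estimation error. This is why no gap $\Delta$ is needed.

\subsection{Greedy Algorithm with Learning}
Algorithm \ref{alg:learn} combines Algorithms 2 and 3 of \cite{vr}, rewritten in the variable $\theta=2p-1$. For a set $S_L$ of $n=T_L$ fully labelled samples, let
\[
\Gamma_{jk}=\frac1n\sum_{s\in S_L}L_j(s)L_k(s).
\]
Among the pairs of distinct classifiers other than $m$, let $(j_m,k_m)$ maximize $|\Gamma_{jk}|$. The initial estimate is
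\begin{equation}\label{eq:init}
\theta^0_m=\sign(\Gamma_{mj_1})\sqrt{\Gamma_{mj_m}\Gamma_{mk_m}/\Gamma_{j_mk_m}} .
\end{equation}
If this does not define a point of $(-1,1)^M$, any point of that cube may be used. An EM round is the update
\begin{equation}\label{eq:em}
z_s=\tanh\Big(\sum_m L_m(s)\artanh\hat\theta_m\Big),\qquad
\hat\theta_m\leftarrow\frac1n\sum_{s\in S_L}z_sL_m(s),
\end{equation}
which keeps $\hat\theta$ in $(-1,1)^M$.

\begin{algorithm}[H]
\caption{Learning followed by greedy assignment}\label{alg:learn}
\begin{algorithmic}[1]
\State In each slot $t\le T_L$, have all classifiers label one random sample of $A(t)$, and add it to $S_L$. All of $A(t)$ then exits.
\State Set $\hat\theta$ to $\theta^0$ or $-\theta^0$, according to a test on the sign of $\sum_m\theta^0_m$.
\State Repeat the update \eqref{eq:em}.
\State Run Algorithm \ref{alg:greedy} with input $\hat\theta$ in slots $T_L+1,\dots,T$.
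\end{algorithmic}
\end{algorithm}

Our results hold for any number of EM rounds. They also hold for either outcome of the sign test, which is printed in opposite directions in \cite{vr} and \cite{zczj}. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $\eta$, the classifiers, and $0\le r<r^*$. There is a constant $C$ such that, for $T\ge2$ and $C\log T\le T_L\le T$, Algorithm \ref{alg:learn} satisfies
\begin{equation}\label{eq:main}
\bbE\,\cU\ge r\,\cU(\opt)-\eta w_{\max}(T_L+2)
\end{equation}
on every input. In particular, if $Q\ge\eta\log2$ or $\eta\le2$, then with $T_L=\lceil C\log T\rceil$ and $r=\frac12$ its competitive ratio is at least $\frac12-\cO\big(\frac{\log T}{T}\big)$.
\end{theorem}

Here, as in \cite{vr}, $C$ depends on $M$. The next supplement, which is not needed for Theorem \ref{thm:main}, removes this dependence so that $M$ may grow with $T$.

\begin{proposition}\label{prop:uniform}
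Suppose that $\frac12+\rho\le p_m\le1-\rho$ for all $m$. There are constants $M_0$ and $C$, depending only on $\eta,\rho,c$, such that \eqref{eq:main} holds with $r=1-e^{-Q/(2\eta)}$ whenever $M\ge M_0$ and $C\log(MT)\le T_L\le T$.
\end{proposition}

For such classifiers, if $M\to\infty$ at most polynomially in $T$, then $\Theta(\log T)$ learning slots suffice and the competitive ratio tends to $1$.

\section{Counterexamples}\label{sec:counter}
We now show that the conditions in Theorem \ref{thm:main} cannot be dropped. Take identical classifiers with $q_m=q$, and a weight $w\ge1$ with $wq<1$. Divide time into periods of $\eta$ slots. In the first slot of a period, $\eta$ samples of weight $w$ arrive. In each other slot, one sample of weight $1$ arrives. Put
\begin{align*}
\alpha&=\eta w\big(1-(1-q)^{M/\eta}\big)+(\eta-1)\big(1-(1-q)^M\big),\\
\beta&=\eta w\big(1-(1-q)^M\big)-\eta(\eta-1)/2 .
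\end{align*}

\begin{theorem}\label{thm:counter}
If $\beta>0$, then on this input $\cU(\opt)=\Omega(T)$ and $\bbE\,\cU/\cU(\opt)\le\alpha/\beta+o(1)$ as $T\to\infty$. This holds for Algorithm \ref{alg:greedy} with $\hat\theta=\theta$, and for Algorithm \ref{alg:learn} with any $T_L\to\infty$.
\end{theorem}

\noindent\textbf{A small instance:} Let $M=4$, $\eta=3$, $w=99$ and $q=0.01$ (so $p_m\approx0.55$ if $c=1$). Then $\alpha<4.04$ and $\beta>8.70$, so the ratio is below $0.47$ for large $T$. This contradicts Theorems 10 and 12 of \cite{vr} as printed. Ties are not the cause, since the proof allows any tie-breaking and survives a small perturbation of the weights.

\medskip
\noindent\textbf{Tightness:} Fix $Q$ and $\eta$, set $q=Q/M$ and $w=1/(2q)$, and let $M\to\infty$. Then $\alpha/\beta$ and $r^*$ both tend to
\[
\frac{1-e^{-Q/\eta}}{1-e^{-Q}},
\]
so $r^*$ is asymptotically exact on this family. If $Q=x\eta$ with $0<x<\log2$, the limit is below $\frac12$ for large $\eta$. Hence $\log2$ is the best constant. As $Q\to0$ the limit tends to $1/\eta$, so no positive ratio holds for all parameters.

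\begin{remark}\label{rem:submod}
The error in \cite{vr} lies in its Proposition 7 and Lemma 8, which treat the delay as additive over labels. The delay is a maximum, so labels in the same slot share it. In the small instance, take an unlabelled sample of weight $99$ one slot after its arrival. Any one label is worth $0.99-1<0$, but two together are worth $99(1-0.99^2)-1>0$. Thus neither $f_s$ nor $u_s$ is submodular.
\end{remark}

\section{Conclusions}
We have analyzed the algorithm of \cite{vr} by comparing its gain in each slot with the weight that arrives in that slot. This gives every ratio below $r^*$, up to a learning loss of $\cO(\log T/T)$. It includes the ratio $\frac12$ under a weaker hypothesis than the original argument uses. With few or weak classifiers the guarantee can fail, because the algorithm discards samples that would profit from several labels taken together. We leave open whether some other online algorithm attains $\frac12$ for all parameters.

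\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}
Fix a slot $t$ and let $W_t=\sum_{s\in A(t)}w_s$. During the slot, let $\Phi$ be $W_t$ minus the increments collected so far in this slot. Then
\begin{equation}\label{eq:deficit}
\Phi\le\sum_{s\in A(t)}y_s
\end{equation}
throughout the slot. Indeed, the two sides start equal. By \eqref{eq:inc}, a label from $m$ for some $s\in A(t)$ lowers both by $\hat q_my_s$. A label for an older sample lowers only the left side.

When the turn of classifier $m$ comes, every $s\in A(t)$ has $m\notin V_s$ and offers the positive increment $\hat q_my_s$. So the inner loop does not stop early. By \eqref{eq:deficit} and $1\le|A(t)|\le\eta$, one of these offers is at least $\hat q_m\Phi/\eta$, and the greedy choice collects at least as much. The new value of $\Phi$ is therefore at most $(1-\hat q_m/\eta)\Phi$, and the slot ends with $\Phi\le W_t\prod_m(1-\hat q_m/\eta)$. The increments of all slots add up to $\hat\cU$, so summing over $t$ gives
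\[
W-\hat\cU\le W\prod_m(1-\hat q_m/\eta).
\]
Finally, $w_s(1-\acc(V_s))\le e^{\xi}y_s$ and $d_s\ge0$ for every $s$. Hence
\[
W-\cU=\sum_s\big(w_s(1-\acc(V_s))+d_s\big)\le e^{\xi}\sum_s(y_s+d_s)=e^{\xi}(W-\hat\cU).
\]
The last two displays prove the lemma. \qed

\subsection{An Intermediate Result for the Proof of Theorem \ref{thm:main}}\label{app:learn}
We use the following three facts.
\begin{itemize}
\item Hoeffding's inequality \cite{hoeffding}: an average of $n$ independent variables, each in an interval of length $\ell$, is farther than $\delta$ from its mean with probability at most $2e^{-2n\delta^2/\ell^2}$.
\item Pinsker's inequality \cite{ct}: $\|P-P'\|_1^2\le2\,\KL(P\|P')$ for distributions $P,P'$ on a finite set.
\item An EM step never decreases the likelihood of the observed data \cite{dlr}.
\end{itemize}

\begin{lemma}\label{lem:learn}
For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, $c$ and $\theta$, such that the estimate of Algorithm \ref{alg:learn} satisfies $\max_m|\herr_m-\err_m|\le\epsilon$ with probability at least $1-2^{M+1}e^{-2\delta^2T_L}$.
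\end{lemma}

\begin{proof}
For $\vartheta\in(-1,1)^M$, define a distribution on $\{\pm1\}^M$ by
\[
P_\vartheta(x)=\frac12\prod_m\frac{1+\vartheta_mx_m}{2}+\frac12\prod_m\frac{1-\vartheta_mx_m}{2}.
\]
It is positive and satisfies $P_{-\vartheta}=P_\vartheta$. Under it, $x_jx_k$ has mean $\vartheta_j\vartheta_k$ for $j\ne k$.

Negating all labels of one sample changes neither $\Gamma$ nor the products $z_sL_m(s)$ in \eqref{eq:em}. We may therefore assume that the true labels are independent fair signs. The label vectors in $S_L$ are then independent with law $P_\theta$. By Hoeffding's inequality and a union bound, their empirical distribution $F$ satisfies $\|F-P_\theta\|_\infty\le\delta$ with the stated probability. It remains to show that $\herr_m\to\err_m$ as $F\to P_\theta$, uniformly in the number of EM rounds.

As $F\to P_\theta$, we have $\Gamma_{jk}\to\theta_j\theta_k>0$ for $j\ne k$, while $\Gamma_{jj}=1$. So $\theta^0\to\theta$ by \eqref{eq:init}, whichever pairs are selected, and $\KL(F\|P_{\theta^0})\to0$. The update \eqref{eq:em} is the EM step for the family $P_\vartheta$, with $z_s$ the posterior mean of $Y_s$. It does not decrease the likelihood, so it does not increase $\KL(F\|P_{\hat\theta})$. The sign test does not change this divergence. Thus, after any number of rounds,
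\[
\|F-P_{\hat\theta}\|_1^2\le2\,\KL(F\|P_{\hat\theta})\le2\,\KL(F\|P_{\theta^0})\longrightarrow0 .
\]
Hence $P_{\hat\theta}\to P_\theta$, and $\hat\theta_j\hat\theta_k\to\theta_j\theta_k$ for $j\neq k$. For distinct $m,j,k$ this gives
\[
\hat\theta_m^2=\frac{(\hat\theta_m\hat\theta_j)(\hat\theta_m\hat\theta_k)}{\hat\theta_j\hat\theta_k}\longrightarrow\theta_m^2 .
\]
Since $x\artanh x$ is even and continuous on $(-1,1)$, we get $\herr_m\to\err_m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $b=r\,\acc([M])\in[0,1)$, and let $W\le\eta w_{\max}T$ be the weight that arrives after slot $T_L$. At $\hat\theta=\theta$, the coefficient of $W$ in Lemma \ref{lem:greedy} equals $r^*\acc([M])>b$. By continuity, there is $0<\epsilon<\min_m\err_m$ such that the coefficient is at least $b$ on the event
\[
\mathcal E=\big\{\max_m|\herr_m-\err_m|\le\epsilon\big\}.
\]
Take $\delta$ from Lemma \ref{lem:learn} and $C=(M+2)/(2\delta^2)$. Then $\mathcal E$ fails with probability at most $2^{M+1}T^{-M-2}\le1/T$.

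Samples of the learning phase have no delay, so their utility is nonnegative. On $\mathcal E$, all $\hat q_m$ are positive and Lemma \ref{lem:greedy} gives $\cU\ge bW$. Outside $\mathcal E$, the algorithm still accepts only positive increments. So every later sample has $\hat f_s\ge0$, hence $d_s\le w_s$, and $\cU\ge-W$. Therefore
\[
\bbE\,\cU\ge bW-2W/T\ge bW-2\eta w_{\max}.
\]
By \eqref{eq:opt}, $r\,\cU(\opt)\le bW+\eta w_{\max}T_L$, and \eqref{eq:main} follows. For the last assertion, Proposition \ref{prop:half} allows $r=\frac12$, and we divide \eqref{eq:main} by $\cU(\opt)=\Omega(T)$. \qed

\subsection{Proof of Proposition \ref{prop:uniform}}
We replace Lemma \ref{lem:learn} by an argument in the manner of \cite{zczj}, showing that EM preserves a small box around $\theta$.

Here $2\rho\le\theta_m\le1-2\rho$, so $q_m\ge q_0$ for some $q_0=q_0(\rho,c)>0$. By uniform continuity, choose $0<\epsilon\le\rho^3$, depending only on $\eta,\rho,c$, so that $|\hat\theta_m-\theta_m|\le\epsilon$ implies $|\herr_m-\err_m|\le q_0/(4\eta)$. Call $\hat\theta$ \emph{good} if $\|\hat\theta-\theta\|_\infty\le\epsilon$. If $\hat\theta$ or $-\hat\theta$ is good, then all $\hat q_m$ are positive, $\xi\le Q/(4\eta)$ and $\sum_m\hat q_m\ge Q-\xi$. Lemma \ref{lem:greedy} then gives
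\[
\cU\ge\big(1-e^{2\xi-Q/\eta}\big)W\ge rW .
\]
By the last paragraph of Appendix \ref{app:main}, it suffices to show that this event has probability at least $1-1/T$. The update \eqref{eq:em} commutes with negating $\hat\theta$, so we may ignore the sign test.

By uniform continuity of \eqref{eq:init}, there is $0<\delta\le\epsilon/4$, depending only on $\epsilon$ and $\rho$, such that $\theta^0$ is good whenever $|\Gamma_{jk}-\theta_j\theta_k|\le\delta$ for all $j\ne k$. The signs $X_{sm}=Y_sL_m(s)$ are independent with means $\theta_m$. Put
\[
B_s=1-\tanh\Big(\sum_mX_{sm}\artanh\theta_m-M\rho^2\Big)\in[0,2].
\]
We have $1-\tanh x\le e^{-x}$ and $\bbE\,e^{-X_{sm}\artanh\theta_m}=\sqrt{1-\theta_m^2}\le e^{-2\rho^2}$. Hence $\bbE B_s\le e^{-M\rho^2}\le\epsilon/2$ for $M\ge M_0=\rho^{-2}\log(2/\epsilon)$.

Consider the averages $\Gamma_{jk}$ for $j<k$, $\frac1n\sum_sX_{sm}$ for $m\in[M]$, and $\frac1n\sum_sB_s$. There are at most $M^2$ of them. With $C=6/\delta^2$, all are within $\delta$ of their means except with probability $2M^2e^{-n\delta^2/2}\le1/T$. Assume that they are. Then $\theta^0$ is good.

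If the current $\hat\theta$ is good, then $|\artanh\hat\theta_m-\artanh\theta_m|\le\epsilon/\rho\le\rho^2$ for each $m$, so $1-B_s\le Y_sz_s\le1$. The updated coordinate is $\frac1n\sum_s(Y_sz_s)X_{sm}$. Its distance from $\theta_m$ is at most $\frac1n\sum_sB_s+\delta\le\epsilon/2+2\delta\le\epsilon$. By induction, every iterate is good. \qed

\subsection{Proof of Theorem \ref{thm:counter}}
In each period, an offline schedule can serve the $\eta$ samples of the first slot one per slot, each with all $M$ classifiers. Their delays are $0,1,\dots,\eta-1$, so $\cU(\opt)\ge\beta\lfloor T/\eta\rfloor$.

Suppose that $w\hat q_m<1$ for all $m$. This is certain in the genie setting, and has probability $1-o(1)$ for Algorithm \ref{alg:learn} by Lemma \ref{lem:learn}. Then no sample is labelled after its arrival slot, since by \eqref{eq:inc} the first such label would have increment at most $w\hat q_m-1<0$. The $\eta$ samples that open a period thus share at most $M$ labels. By concavity of $k\mapsto1-(1-q)^k$, they earn at most $\eta w\big(1-(1-q)^{M/\eta}\big)$. Each other sample earns at most $1-(1-q)^M$, so the period earns at most $\alpha$.

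On the remaining event, $\cU\le\eta wT$. Hence $\bbE\,\cU\le\alpha\lceil T/\eta\rceil+o(T)$, and the theorem follows. \qed

\end{document}
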